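# Approximation thresholds for the column generation subproblem in choice-based network revenue management

Claude

*Autonomous unpublished manuscript*

## Abstract

Column generation for the choice-based linear program of network revenue management requires finding the best offer set for a mixture of multinomial logit segments. Miranda Bront, Méndez-Díaz and Vulcano proved that this subproblem is NP-hard when consideration sets overlap. We study how well it can be approximated in polynomial time.

For every fixed menu of net fares $0=\rho_0<\rho_1<\dots<\rho_d$, we prove that every approximation factor below $D=\sum_{s=1}^d(1-\rho_{s-1}/\rho_s)$ is NP-hard. This is exactly the known guarantee of revenue-ordered offer sets. If, in addition, consideration sets have at most $k$ products, the approximation threshold has order $\min\{k,D\}$.

For unrestricted fares, we give a randomized $(e/9+o(1))k$-approximation as $k\to\infty$. We prove that the factor $(e/18-o(1))k$ is NP-hard. The matching factor $(e/9-o(1))k$ is NP-hard given the Unique Games Conjecture, whose proof was announced in 2026. Finally, if each product belongs to at most $\Delta$ consideration sets, the threshold has order $\Delta$.

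**Key words:** choice behavior, multinomial logit, assortment optimization, hardness of approximation, semidefinite programming.

## 1 Introduction

When customers substitute among products, a firm with perishable capacity must decide which set of products to offer at each time. The choice-based deterministic linear program (CDLP) of Gallego et al. [11] has one variable for each offer set, and it is solved by generating columns. Each new column comes from an assortment problem in which fares are reduced by the dual prices of capacity.

For multinomial logit (MNL) segments with disjoint consideration sets, this subproblem is easy [18]. Miranda Bront, Méndez-Díaz and Vulcano [19, Theorem 1] proved that it is NP-hard when the sets overlap. Later work ruled out constant-factor approximations and gave algorithms whose guarantees depend on the fares or on the size of the consideration sets. In both parameters, the known upper and lower bounds differed by unbounded factors. We close these two gaps, and we also determine the order of the threshold in terms of the overlap.

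Our first result is exact. Revenue-ordered offer sets, which contain all products above a fare cutoff, are within a factor $D$ of optimal, where $D$ depends only on the menu of fares [5]. We prove that, for every menu, every smaller factor is NP-hard. The threshold is therefore $d$ for $d$ distinct fares, and $1+\ln\rho$ when the highest fare is at most $\rho$ times the lowest. For the fares 1 and 2 used in the reduction of [19], it is $3/2$.

Our other results concern the largest size $k$ of a consideration set and the largest number $\Delta$ of consideration sets that share a product. The table compares them with earlier bounds.

| Restriction | Earlier hardness | Earlier guarantee | This paper |
|---|---|---|---|
| Fares | $d^{1-\epsilon}$, $(\ln\rho)^{1-\epsilon}$ | $D$ | hard below $D$ |
| Size $k$ | order $k/\log^2k$ | $(e/2+o(1))k$ | randomized guarantee $(e/9+o(1))k$; hard below $(e/9-o(1))k$ † |
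| Fares and size | none tight | $O(\min\{k,D\})$ | hard below $\min\{k,D\}/72$ |
| Overlap $\Delta$ | order $\Delta/\log^2\Delta$ | none known to us | guarantee $e\Delta$; hard below $(e/9-o(1))\Delta$ † |

The two bounds marked † use the Unique Games Conjecture, a proof of which appears in the preprint [21]. Without it, we obtain them with $e/18$ in place of $e/9$. Nothing else in the paper depends on the conjecture.

Section 2 reviews earlier work, and Section 3 sets up the model. The hardness results are in Section 4 and the algorithms are in Section 5. Section 6 concludes.

## 2 Literature review

For a single MNL segment, a revenue-ordered set is optimal (Talluri and van Ryzin [25]). Rusmevichientong et al. [24] showed that two segments already make the problem NP-hard. Désir, Goyal and Zhang [7] gave a fully polynomial approximation scheme for a fixed number $L$ of segments, and showed that the factor $L^{1-\epsilon}$ is hard in general. Gallego et al. [12] studied column generation with an approximate subproblem.

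The closest work is that of Aouad et al. [1] on ranking-based choice, which is a limiting case of mixed logit. They reduced from independent set, with fares that grow geometrically, and obtained hardness factors $(\ln\rho)^{1-\epsilon}$, $d^{1-\epsilon}$ and $k^{1-\epsilon}$. Applying their reduction to the bounded-degree graphs of Bhangale and Khot [6] gives the orders $k/\log^2k$ and $\Delta/\log^2\Delta$ in the table.

On the algorithmic side, Berbeglia and Joret [5, Theorem 3.2] proved the guarantee $D$. They also showed that their analysis of revenue-ordered sets is tight, which left room for better algorithms. For preference lists of length $k$, random offer sets give the factor $ek$ [1], and Feldman, Paul and Topaloglu [8] improved it by a factor of two.

Our proofs use several known ideas. Lemma 2 is a version of V. Feldman's hardness theorem for agnostic learning of monomials (see [9]) and follows the idea of his reduction. We include a proof because we need sets of bounded size. Lemma 3 uses the long-code composition of Khot et al. [15], the matching of low moments as in [3, 10], and the usual inductive proof of Bonami's inequality [20]. The multiscale ordering in Lemma 5 follows [13, 17].

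Our Gaussian rounding is related to that of Karger, Motwani and Sudan [14], and our random selection of segments to the item-pricing algorithm of Balcan and Blum [4]. Raghavendra [22] showed that Unique Games thresholds of constraint satisfaction problems are semidefinite integrality gaps, but his theorem does not evaluate them.

## 3 Model

### 3.1 The column generation subproblem

The products form the set $N=\{1,\dots,n\}$. Segment $l$ has arrival rate $\lambda_l>0$, consideration set $C_l\subset N$, and preference weights $v_{lj}>0$ for $j\in C_l\cup\{0\}$, where 0 denotes no purchase. Product $j$ has fare $r_j$ and uses the resources in the incidence vector $A_j$.

The CDLP chooses how long to offer each set $S\subset N$. It maximizes expected revenue over a horizon $T$, subject to expected resource consumption being at most a capacity vector $c$.

Given dual prices $\pi$ for capacity, let $w_j=r_j-A_j^\top\pi$. Products with $w_j\le0$ can be discarded. The subproblem, numbered (8) in [19], is

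$$
\mathrm{OPT}=\max_{S\subset N}F(S),\qquad F(S)=\sum_{l=1}^L\lambda_lF_l(S),\qquad F_l(S)=\frac{\sum_{j\in C_l\cap S}w_jv_{lj}}{v_{l0}+\sum_{j\in C_l\cap S}v_{lj}}. \tag{1}
$$

All data are positive rationals, and from now on we call $w_j$ the fare of $j$. An *$\alpha$-approximation* returns $S$ with $F(S)\ge\mathrm{OPT}/\alpha$, in expectation if it is randomized. Our hardness results hold even for estimating the value OPT.

A *menu* is a finite set $\mathcal W=\{\rho_1<\dots<\rho_d\}$ of positive rationals. With $\rho_0=0$, define

$$
D(\mathcal W)=\sum_{s=1}^d\Big(1-\frac{\rho_{s-1}}{\rho_s}\Big)\le\min\Big\{d,\;1+\ln\frac{\rho_d}{\rho_1}\Big\}.
$$

If all fares lie in $\mathcal W$, the best set of the form $\{j:w_j\ge\rho_s\}$ is a $D(\mathcal W)$-approximation [5, Theorem 3.2].

The *overlap* of an instance is $\max_j|\{l:j\in C_l\}|$. For $k\ge2$ we write $c_k=(1-1/k)^{k-1}$. Thus $c_k>1/e$, $c_k\to1/e$, and $\max_{0\le q\le1}q(1-q)^{k-1}=c_k/k$.

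### 3.2 Cheapest-first customers

A *cheapest-first* customer buys a cheapest offered product in her consideration set. If all customers behave this way, the revenue is

$$
G(S)=\sum_l\lambda_l\min\{w_j:j\in C_l\cap S\},
$$

where the minimum of the empty set is 0.

**Lemma 1.** *Suppose that the fares lie in $\{\rho_1<\dots<\rho_d\}$ and $|C_l|\le k$ for all $l$. For $M\ge1$, set $v_{l0}=1$, and set $v_{lj}=M^{d+1-s}$ when $w_j=\rho_s$. Then $|F(S)-G(S)|\le(k\rho_d/M)\sum_l\lambda_l$ for every $S$.*

**Proof.** Let $\rho_s$ be the lowest fare in a nonempty set $C_l\cap S$. The products with this fare have total weight at least $M^{d+1-s}$. The other options, including no purchase, have total weight at most $kM^{d-s}$. Hence the customer pays $\rho_s$ except with probability at most $k/M$. □

It therefore suffices to prove hardness gaps for $G$.

### 3.3 The problems we reduce from

A *projection game* has left vertices $U$, right vertices $Z$, label sets $\Sigma_U$ and $\Sigma_Z$, and a given rational distribution on edges $f=(u,z)$. Each edge carries a map $\varphi_f:\Sigma_Z\to\Sigma_U$. A labeling $\ell$ satisfies $f$ if $\varphi_f(\ell(z))=\ell(u)$. The *value* of the game is the largest probability with which a labeling satisfies a random edge.

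A random left vertex is the left end of a random edge, and a random edge at $u$ is drawn from the conditional distribution. The game is *unique* if both label sets are $[R]=\{1,\dots,R\}$ and all the maps are bijections.

**Label Cover theorem** [2, 23]. *For every $\delta>0$ there are fixed label sets for which it is NP-hard to distinguish projection games of value 1 from those of value at most $\delta$.*

**Statement UG($\kappa$).** *For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish two kinds of unique games. In the first, some labeling satisfies all edges at a random left vertex with probability at least $\kappa-\delta$. In the second, the value is at most $\delta$.*

UG(1/2) is a theorem of Bhangale and Khot [6]. UG(1) is equivalent to the Unique Games Conjecture [16], for which see [21].

## 4 Complexity of approximating the subproblem

We prove three theorems. The menu and the numbers $k$ and $\alpha$ in them are constants.

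**Theorem 1.** *For every menu $\mathcal W$ and every $\alpha$ with $1\le\alpha<D(\mathcal W)$, it is NP-hard to approximate (1) within $\alpha$ on instances with fares in $\mathcal W$. This holds even if the consideration sets have size bounded by a constant depending on $\mathcal W$ and $\alpha$, all $v_{l0}$ equal 1, and $v_{lj}$ depends only on $w_j$.*

**Theorem 2.** *For every menu $\mathcal W$, every integer $k\ge2$, and every $\alpha$ with $1\le\alpha<\min\{k,D(\mathcal W)\}/72$, it is NP-hard to approximate (1) within $\alpha$ on instances with fares in $\mathcal W$ and $|C_l|\le k$.*

**Theorem 3.** *Let $\kappa=1/2$, or let $\kappa=1$ and assume the Unique Games Conjecture. For every integer $k\ge2$ and every $\alpha$ with $1\le\alpha<\kappa k/(9c_k)$, it is NP-hard to approximate (1) within $\alpha$ on each of the following classes:*

*(a) instances with $|C_l|\le k$ for all $l$;*

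*(b) instances with overlap at most $k$.*

### 4.1 Tests

A *test of length $d$* on a finite set $V$ is an explicitly listed rational distribution on tuples $(H,B_1,\dots,B_d)$ of subsets of $V$. A set *hits* another if they intersect, and *misses* it otherwise.

The test is *$\gamma$-complete* if some $X\subset V$ hits $H$ and misses all of $B_1,\dots,B_d$ with probability at least $\gamma$.

The test is *$\epsilon$-sound* if, for every $s\le d$ and all $X_1,\dots,X_s\subset V$,

$$
\Pr[E_s,\ X_s\text{ hits }H]\le\Pr[E_s,\ X_s\text{ hits }B_s]+\epsilon, \tag{2}
$$

where $E_s$ is the event that $X_t$ misses $B_t$ for every $t<s$.

In the reductions, $H$ will hold the expensive products that a customer considers, and the $B_t$ will hold her cheaper alternatives. In a sound test, the firm cannot reach one customer through $H$ without giving other customers a cheap alternative about as often.

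**Lemma 2.** *For every $d$ and $\epsilon>0$ there is a constant $k_0$ for which it is NP-hard to distinguish $(1-\epsilon)$-complete tests of length $d$ from $\epsilon$-sound ones, when all sets in the test have at most $k_0$ elements.*

**Proof.** Fix a large integer $m$, and take a game from the Label Cover theorem with $\delta=m^{-9}$. Let $V=Z\times\Sigma_Z$. Draw a random left vertex $u$ and independent random edges $f_t=(u,z_t)$ at $u$, for $t\in[m]$. For $i\in\Sigma_U$, put

$$
K_{i,t}=\{(z_t,\sigma):\varphi_{f_t}(\sigma)=i\}.
$$

We define two random sets.

- To form $H$, choose $t(i)\in[m]$ uniformly and independently for each $i$, and take $\bigcup_iK_{i,t(i)}$.
- To form $B$, include $\bigcup_tK_{i,t}$ with probability $1/m$, independently for each $i$. Then add each element of $\{z_1,\dots,z_m\}\times\Sigma_Z$ independently with probability $1/m^2$.

The test consists of one copy of $H$ and $d$ copies of $B$, all independent and each with its own vertex and edges. Its support has polynomial size, and its sets have at most $k_0=m|\Sigma_Z|$ elements.

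Suppose that a labeling $\ell$ satisfies every edge, and let $X=\{(z,\ell(z)):z\in Z\}$. Then $X$ hits $K_{i,t}$ exactly when $i=\ell(u)$. So $X$ always hits $H$, and it hits $B$ with probability at most $1/m+m/m^2$. The test is $(1-2d/m)$-complete.

Now suppose that the value is at most $\delta$, and fix any $X\subset V$. Write $X_z=\{\sigma:(z,\sigma)\in X\}$, and call $z$ *heavy* if $|X_z|>m^3$. Condition on $u,f_1,\dots,f_m$. There are three cases.

1. *Some $z_t$ is heavy.* Then $X$ hits $B$ with probability at least $1-(1-m^{-2})^{m^3}\ge1-e^{-m}$.

2. *No $z_t$ is heavy, and the sets $\varphi_{f_t}(X_{z_t})$ are pairwise disjoint.* Let $q$ be the size of their union. Then $X$ hits $H$ with probability exactly $1-(1-1/m)^q$, and it hits $B$ with at least that probability.

3. *No $z_t$ is heavy, and two of these sets intersect.* We bound the probability of this case by a random labeling. Give each $z$ a uniform element of $X_z$. For each $u$, choose a random edge $f'=(u,z')$ and give $u$ the image under $\varphi_{f'}$ of an independent uniform element of $X_{z'}$. Use an arbitrary label when the set is empty. If the right ends of $f$ and $f'$ are not heavy and their projected sets intersect, then $f$ is satisfied with probability at least $m^{-6}$. So this happens for two independent edges at a random $u$ with probability at most $m^6\delta$. A union bound over pairs shows that the case has probability at most $m^8\delta=1/m$.

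Therefore $\Pr[X\text{ hits }H]\le\Pr[X\text{ hits }B]+e^{-m}+1/m$. Since $E_s$ is independent of $H$ and of $B_s$, inequality (2) holds for large $m$. □

The next test has lower completeness, but uses only singletons.

**Lemma 3.** *Assume UG($\kappa$). For every $d$ and $\epsilon>0$, it is NP-hard to distinguish $(\kappa/9-\epsilon)$-complete tests of length $d$ from $\epsilon$-sound ones. This holds even if $H=\{h\}$ and $B_t=\{b_t\}$ are singletons, and $b_1,\dots,b_d$ are independent and identically distributed given an auxiliary random variable.*

**Proof.** Take a unique game with a small parameter $\delta$, and let $V=Z\times\{0,1\}^R$. Draw a random left vertex $u$. Independently for each $i\in[R]$, draw

$$
(x_i,y_i)=\begin{cases}(1,0)&\text{with probability }1/9,\\(0,1/4)&\text{with probability }2/3,\\(1,3/4)&\text{with probability }2/9.\end{cases}
$$

This distribution satisfies

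$$
\mathbb E x_i=\mathbb E y_i=\tfrac13,\qquad \mathbb E x_iy_i=\mathbb E y_i^2=\tfrac16. \tag{3}
$$

Given $y$, draw $x^1,\dots,x^d\in\{0,1\}^R$ with independent coordinates and $\Pr[x^t_i=1]=y_i$. Draw independent random edges $f_t=(u,z_t)$ at $u$, for $t=0,\dots,d$. Writing $(x\circ\varphi)_\sigma=x_{\varphi(\sigma)}$, set

$$
h=(z_0,\;x\circ\varphi_{f_0}),\qquad b_t=(z_t,\;x^t\circ\varphi_{f_t}).
$$

The support has polynomial size. The auxiliary variable is $(u,y)$.

For completeness, take the promised labeling $\ell$ and let $X=\{(z,\xi):\xi_{\ell(z)}=1\}$. Suppose that all edges at $u$ are satisfied and that $(x_i,y_i)=(1,0)$ for $i=\ell(u)$. Then $h\in X$ and no $b_t$ lies in $X$. This has probability at least $(\kappa-\delta)/9$.

For soundness, suppose that the value is at most $\delta$, and fix $X_1,\dots,X_s$. Define

$$
g_{t,z}(\xi)=\mathbb 1\{(z,\xi)\in X_t\},\qquad g_{t,u}(\xi)=\mathbb E_{f=(u,z)}\,g_{t,z}(\xi\circ\varphi_f).
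$$

Extend these functions multilinearly to $[0,1]^R$, where they still take values in $[0,1]$. Put $\Psi_u(y)=\prod_{t<s}(1-g_{t,u}(y))$. The first probability in (2) minus the second equals $\mathbb E_u\,\eta_u$, where

$$
\eta_u=\mathbb E_{x,y}\big[(g_{s,u}(x)-g_{s,u}(y))\,\Psi_u(y)\big].
$$

All norms below are taken with respect to the law of $y$. For multilinear $g$, define $I_i(g)=\|\partial_ig\|_4^2$. We establish four facts.

1. *Every multilinear $g:[0,1]^R\to[0,1]$ satisfies $\sum_iI_i(g)\le9$.*

   Let $\chi_i=(3y_i-1)/\sqrt2$ and $\chi_J=\prod_{i\in J}\chi_i$, and write $g=\sum_J\hat g_J\chi_J$. The $\chi_J$ are orthonormal when evaluated at independent Bernoulli$(1/3)$ bits. Hence $\sum_{J\ne\emptyset}\hat g_J^2$ is the variance of a $[0,1]$-valued variable, and is at most $1/4$.

   Under the law of $y$, the first four moments of $\chi_i$ are $0$, $1/4$, $5/(32\sqrt2)<1/8$ and $21/128$. Using $2|ab^3|\le a^2b^2+b^4$, we get for all real $a,b$

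   $$
   \mathbb E(a+b\chi_i)^4\le a^4+\tfrac74a^2b^2+\tfrac{53}{128}b^4\le\big(a^2+\tfrac78b^2\big)^2.
   $$

   If $P$ and $Q$ do not depend on $y_i$, the triangle inequality in $L^2$ then gives $\|P+Q\chi_i\|_4^2\le\|P\|_4^2+\frac78\|Q\|_4^2$. By induction, $\|\sum_Ja_J\chi_J\|_4^2\le\sum_J(7/8)^{|J|}a_J^2$. Apply this to $\partial_ig=(3/\sqrt2)\sum_{J\ni i}\hat g_J\chi_{J\setminus\{i\}}$. Since $j(7/8)^{j-1}\le8$ for all $j\ge1$,

   $$
   \sum_iI_i(g)\le\tfrac92\sum_J|J|\,(7/8)^{|J|-1}\hat g_J^2\le\tfrac92\cdot8\cdot\tfrac14=9.
   $$

2. *If $\Pi$ is the orthogonal projection onto multilinear polynomials in $y$, then $|\eta_u|\le\|\Psi_u-\Pi\Psi_u\|_2$.*

   By (3) and the independence of coordinates, $\mathbb E[g(x)Q(y)]=\mathbb E[g(y)Q(y)]$ for any two multilinear monomials $g$ and $Q$, and hence for any two multilinear polynomials. We may therefore replace $\Psi_u$ by $\Psi_u-\Pi\Psi_u$ in $\eta_u$. The other factor has absolute value at most 1.

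3. *We have $\|\Psi_u-\Pi\Psi_u\|_2^2\le\frac{d^3}4\sum_{t<s}\sum_iI_i(g_{t,u})^2$.*

   Let $\Pi_i$ be the orthogonal projection onto functions that are affine in $y_i$ when the other coordinates are fixed. These projections commute, and their product is $\Pi$. Hence

   $$
   \|\Psi_u-\Pi\Psi_u\|_2^2\le\sum_i\|\Psi_u-\Pi_i\Psi_u\|_2^2.
   $$

   Each factor of $\Psi_u$ is affine in $y_i$ and lies in $[0,1]$. So $|\partial_i^2\Psi_u|\le(\sum_{t<s}|\partial_ig_{t,u}|)^2$, and this bound does not depend on $y_i$. Comparing $\Psi_u$ with its first-order Taylor expansion at $y_i=0$ gives

   $$
   \|\Psi_u-\Pi_i\Psi_u\|_2\le\tfrac12\Big(\sum_{t<s}\|\partial_ig_{t,u}\|_4\Big)^2\le\tfrac d2\sum_{t<s}I_i(g_{t,u}).
   $$

   Square, apply the Cauchy–Schwarz inequality, and sum over $i$.

4. *For each $t$, we have $\mathbb E_u\sum_iI_i(g_{t,u})^2\le81\delta$.*

   By fact 1, we can label the vertices independently so that each vertex $a\in U\cup Z$ gets label $i$ with probability at least $I_i(g_{t,a})/9$. Convexity of $I_i$ gives $I_i(g_{t,u})\le\mathbb E_{f=(u,z)}I_{\varphi_f^{-1}(i)}(g_{t,z})$. So a random edge is satisfied with probability at least $\frac1{81}\mathbb E_u\sum_iI_i(g_{t,u})^2$. This cannot exceed $\delta$.

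Facts 2–4 give $\mathbb E_u\eta_u\le\frac92d^2\sqrt\delta$, which is at most $\epsilon$ for small $\delta$. □

### 4.2 A fixed menu of fares

**Lemma 4.** *Let $\mathcal W$ be a menu with $d$ fares, and consider a test of length $d$ whose sets have at most $k_0$ elements. In polynomial time one can build a cheapest-first instance with fares in $\mathcal W$, total rate at most $1/\rho_1$, and $|C_l|\le k_0d$, such that:*

- *if the test is $\gamma$-complete, then $\max_SG(S)\ge\gamma D(\mathcal W)$;*
- *if the test is $\epsilon$-sound, then $\max_SG(S)\le1+\epsilon D(\mathcal W)$.*

**Proof.** The products are the pairs in $V\times[d]$, and a product at level $s$ has fare $\rho_s$. Put $\mu_s=1/\rho_s-1/\rho_{s+1}$, with $1/\rho_{d+1}=0$. Then

$$
\sum_{s\ge t}\mu_s=\frac1{\rho_t},\qquad\sum_s\mu_s\rho_s=D(\mathcal W).
$$

For every $s$ and every tuple in the support of the test, create a segment of type $s$. Its rate is $\mu_s$ times the probability of the tuple, and its consideration set is

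$$
(B_1\times\{1\})\cup\dots\cup(B_{s-1}\times\{s-1\})\cup(H\times\{s\}).
$$

If $X$ witnesses $\gamma$-completeness, offer $X\times[d]$. A customer of type $s$ pays $\rho_s$ with probability at least $\gamma$. This proves the first claim.

Now let the test be $\epsilon$-sound, and write any offer set as $S=\bigcup_sX_s\times\{s\}$. Let $\beta_t=\Pr[E_t,\ X_t\text{ hits }B_t]$. These events are disjoint, so $\sum_t\beta_t\le1$. A customer of type $s$ pays $\rho_t$ with probability $\beta_t$ for each $t<s$. By (2), she pays $\rho_s$ with probability at most $\beta_s+\epsilon$. Thus

$$
G(S)\le\sum_s\mu_s\Big(\epsilon\rho_s+\sum_{t\le s}\rho_t\beta_t\Big)=\epsilon D(\mathcal W)+\sum_t\beta_t\le1+\epsilon D(\mathcal W).\qquad\square
$$

**Proof of Theorem 1.** Lemmas 2 and 4 make it NP-hard to distinguish $\max G\ge(1-\epsilon)D(\mathcal W)$ from $\max G\le1+\epsilon D(\mathcal W)$. For small $\epsilon$, the ratio of these numbers exceeds $\alpha$. Apply Lemma 1 with a large constant $M$. □

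**Proof of Theorem 2.** Select $\rho_1$, and then repeatedly select the smallest fare that is at least twice the last selected one. This splits $\mathcal W$ into blocks, each beginning at a selected fare. A block contributes at most $1+\ln2<2$ to $D(\mathcal W)$, so at least $D(\mathcal W)/2$ fares are selected.

Let $\mathcal W'$ consist of the first $k$ selected fares, or all of them if there are fewer. Each term of $D(\mathcal W')$ is at least $1/2$, so $D(\mathcal W')\ge\min\{k,D(\mathcal W)\}/4$. Apply Lemma 3 with $\kappa=1/2$, then Lemma 4 with $\mathcal W'$ and $k_0=1$, and then Lemma 1. Every factor below $D(\mathcal W')/18$ is NP-hard. □

### 4.3 Bounded consideration sets and bounded overlap

A *term* on a set of items is a pair $(j,B)$, where $j$ is an item, called the *head*, and $B$ is a set of other items. A set $X$ *cuts* the term if $j\in X$ and $X\cap B=\emptyset$. For a weighted family of terms, $\mathrm{cut}(X)$ denotes the weight of the terms that $X$ cuts.

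**Lemma 5.** *Assume UG($\kappa$), and fix $k\ge2$ and $\epsilon>0$. It is NP-hard to distinguish*

$$
\max_X\mathrm{cut}(X)\ge\frac\kappa9-\epsilon\qquad\text{from}\qquad\max_X\mathrm{cut}(X)\le\frac{c_k}k+2\epsilon
$$

*for families of total weight 1 with the following structure. Each item has an integer level in a fixed finite range. In each term $(j,B)$, we have $|B|\le k-1$, and every item of $B$ has a lower level than $j$.*

**Proof.** Take a test of length $k$ from Lemma 3, and an integer $m\ge\epsilon^{-2}$. The levels are the binary strings of length $m$, read as integers. The items are the pairs in $V\times\{0,1\}^m$.

Choose a length uniformly from $\{0,\dots,m-1\}$, and a uniform binary string $p$ of that length. Given $p$, choose independently a uniform level $a_0$ that begins with $p1$, and uniform levels $a_1,\dots,a_{k-1}$ that begin with $p0$. Draw the test independently and form the term

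$$
j=(h,a_0),\qquad B=\{(b_t,a_t):1\le t<k\}.
$$

The weight of a term is its probability. If $X$ witnesses completeness of the test, then $X\times\{0,1\}^m$ cuts weight at least $\kappa/9-\epsilon$.

Suppose that the test is sound, and consider any set of items $\bigcup_aX_a\times\{a\}$. Condition on the levels. By (2) with $s=k$, replacing $h$ by $b_k$ lowers the probability of a cut by at most $\epsilon$.

After this replacement, condition instead on the auxiliary variable, and let $\nu$ be the common conditional law of $b_1,\dots,b_k$. Let $q(p)$ be the average of $\nu(X_a)$ over the levels $a$ that begin with $p$. The conditional probability of a cut is

$$
\mathbb E_p\big[q(p1)(1-q(p0))^{k-1}\big]\le\frac{c_k}k+\mathbb E_p|q(p1)-q(p0)|.
$$

Along the prefixes of a uniform level, $q$ is a martingale in $[0,1]$ with increments $\pm\frac12(q(p1)-q(p0))$. The expected squares of its $m$ increments sum to at most $1/4$. Hence $\mathbb E_p(q(p1)-q(p0))^2\le1/m$, and the last term above is at most $\epsilon$. □

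**Proof of Theorem 3.** Take a family from Lemma 5, with $\epsilon$ so small that the ratio of the two bounds exceeds $\alpha$. Write $\omega_a$ for the weight of term $a$, and $\mathrm{lev}(i)$ for the level of item $i$. It suffices to build instances whose optimum is arbitrarily close to the maximum cut.

(a) The products are the items, with fares $w_i=K^{\mathrm{lev}(i)}$ for a large constant $K$. Each term $a=(j,B)$ becomes a cheapest-first segment with consideration set $B\cup\{j\}$ and rate $\omega_a/w_j$. This segment contributes $\omega_a$ if $S$ cuts the term, and at most $\omega_a/K$ otherwise. So $|G(S)-\mathrm{cut}(S)|\le1/K$, and Lemma 1 completes the proof.

(b) Now the segments are the items and the products are the terms. Let $n'$ be the number of items. Fix a small rational $\eta\in(0,1)$, and put $K=\lceil2n'/\eta^2\rceil$ and $\theta_i=K^{-\mathrm{lev}(i)}$.

Segment $i$ has rate $1/(\eta\theta_i)$ and no-purchase weight 1. Product $a=(j,B)$ has fare $\theta_j$. It has preference weight $\eta\omega_a$ in segment $j$ and weight $K$ in each segment of $B$, and no other segment considers it. The overlap is at most $k$.

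Given an offer set $S$, call segment $i$ *blocked* if $i\in B$ for some $(j,B)\in S$. Such a product has fare at most $\theta_i/K$. A blocked segment therefore has $F_i(S)\le\eta\theta_i/K+\theta_i/K$. All blocked segments together contribute at most $2n'/(\eta K)\le\eta$ to $F(S)$.

An unblocked segment $j$ contributes $\Omega_j/(1+\eta\Omega_j)$, where $\Omega_j\le1$ is the weight of the offered terms with head $j$. The set $X$ of unblocked segments cuts every offered term whose head lies in $X$. Hence $F(S)\le\mathrm{cut}(X)+\eta$.

Conversely, given any $X$, offer exactly the terms that it cuts. No member of $X$ is then blocked, so the revenue is at least $\mathrm{cut}(X)/(1+\eta)$. □

**Corollary 1.** *Unless P = NP, the best factor achievable by a deterministic polynomial-time algorithm for (1) is $d$ on instances with at most $d$ distinct fares. It is $1+\ln\rho$ on instances with fares in $[1,\rho]$. Moreover, Theorems 1–3, with their respective assumptions, also hold for approximating the optimal value of the CDLP.*

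**Proof.** Revenue-ordered sets give the upper bounds. For the lower bounds, apply Theorem 1. The quantity $D(\mathcal W)$ tends to $d$ when the ratios of consecutive fares grow, and it tends to $1+\ln\rho$ for fine menus in $[1,\rho]$.

For the last claim, scale the rates to sum to 1 and set $r_j=w_j$. Let all products use a single resource of capacity $T$. The capacity constraint is then redundant, and the CDLP has value $T\cdot\mathrm{OPT}$. □

## 5 Approaches for approximating the subproblem

### 5.1 Bounded overlap

**Theorem 4.** *Problem (1) with overlap at most $\Delta\ge2$ has a deterministic polynomial-time approximation with factor $\Delta/c_\Delta<e\Delta$.*

**Proof.** For each $l$, compute a set $S_l\subset C_l$ that maximizes $F_l$. This takes polynomial time because a revenue-ordered set is optimal [25]. Declare each segment *active* independently with probability $1/\Delta$. Offer product $j$ if $j\in S_l$ for every active segment $l$ that considers it, and call the resulting set $S$.

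If $l$ is active, then $S\cap C_l\subset S_l$. So each offered product of $S_l$ is bought by segment $l$ with at least the probability that it has under $S_l$. For $j\in S_l$, let $Y_{lj}$ indicate that $l$ is the only active segment that considers $j$. Then

$$
F(S)\ge\sum_l\lambda_l\sum_{j\in S_l}\frac{w_jv_{lj}}{v_{l0}+\sum_{i\in S_l}v_{li}}\,Y_{lj}.
$$

Since $\mathbb EY_{lj}\ge c_\Delta/\Delta$, the right side has expectation at least $(c_\Delta/\Delta)\sum_l\lambda_lF_l(S_l)\ge(c_\Delta/\Delta)\mathrm{OPT}$. Its conditional expectations are easy to compute, so we can fix the segments one at a time without lowering it. □

This also gives a stopping rule for column generation. Let $\pi$ and $\sigma$ be the optimal dual prices of capacity and time in the restricted master problem. If the set found has $F(S)\le\sigma$, then $(\pi,e\Delta\sigma)$ is feasible for the dual of the full CDLP. The restricted solution is then within a factor $e\Delta$ of optimal.

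### 5.2 Bounded consideration sets

**Theorem 5.** *Let $k=\max_l|C_l|$. Problem (1) has a randomized polynomial-time approximation whose factor is at most $ek$ for every $k$, and is at most*

$$
\Big(\frac e9+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)k\qquad\text{as }k\to\infty.
$$

As is customary, we describe the semidefinite program and the random sampling in exact arithmetic.

**Proof.** *Step 1: a representation by terms.* An MNL customer can be viewed as ranking $C_l\cup\{0\}$ by drawing options without replacement, with probabilities proportional to their weights. She takes the first option that is offered or is 0.

For $B\subset N$, give the term $(j,B)$ the weight

$$
w_j\sum_{l:\,j\in C_l}\lambda_l\Pr\nolimits_l[\text{the options ranked above }j\text{ are exactly }B].
$$

Then $F(S)=\mathrm{cut}(S)$, and $|B|\le k-1$ in every term of positive weight. The total weight is $W=\sum_jF(\{j\})$, so $\mathrm{OPT}\le W\le n\,\mathrm{OPT}$.

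*Independent rounding* offers each product independently with probability $1/k$. It cuts each term with probability at least $1/(ek)$, and so earns at least $W/(ek)$. This proves the first claim. From now on, $k$ is large.

*Step 2: reducing the number of terms.* We can sample a term in proportion to its weight as follows. Choose $(l,j)$ with probability proportional to $\lambda_lw_jv_{lj}/(v_{l0}+v_{lj})$. Draw options of segment $l$ until $j$ or 0 appears, and let $B$ consist of the earlier draws. This is correct because $B$ is independent of which of $j$ and 0 appears first.

Sample $n^7$ terms and give each the weight $W/n^7$. By Hoeffding's inequality, except with probability $2^{n+1}e^{-2n}$, every cut value changes by at most $W/n^3\le\mathrm{OPT}/n^2$. Since $n\ge k$, working with the sample changes an approximation factor of order $k$ by a factor $1+O(1/k)$. We may therefore assume that the terms $a=(j,B)$ and their weights $\omega_a$ are listed.

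*Step 3: the relaxation.* Solve the semidefinite program

$$
\begin{aligned}
\max\quad&\sum_a\omega_a\|x_a\|^2\\
\text{s.t.}\quad&\|u_j\|^2=1&&\text{for }j\in N,\\
&\langle x_a,u_j\rangle=\|x_a\|^2,\quad\langle x_a,u_i\rangle=-\|x_a\|^2&&\text{for }a=(j,B),\ i\in B.
\end{aligned}
$$

Any offer set gives a one-dimensional solution: take $u_j=1$ for offered products, $u_j=-1$ for the others, and let $x_a$ indicate whether $a$ is cut. So the optimum is at least OPT. The Cauchy–Schwarz inequality gives $\|x_a\|\le1$.

Set

$$
\epsilon=\frac{\ln\ln k}{\ln k},\qquad s=\sqrt{\tfrac19+\epsilon}\le\tfrac12,\qquad t=\sqrt{\ln k}.
$$

Call a term *large* if $\|x_a\|\ge s$, and let $W^+$ be the weight of the large terms. Then

$$
\mathrm{OPT}\le\big(\tfrac19+\epsilon\big)W+W^+. \tag{4}
$$

*Step 4: Gaussian rounding.* Draw a standard Gaussian vector $g$, and put

$$
q_j=\min\Big\{1,\ \frac1k\exp\Big(\frac{(21s^2-1)t^2}8+t\langle g,u_j\rangle-\frac{t^2}2\Big)\Big\}.
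$$

Given $g$, offer each product $j$ independently with probability $q_j/6$.

Fix a large term $a=(j,B)$. Combine $x_a/\|x_a\|$ with a direction orthogonal to all vectors of the solution, adding a dimension if necessary. This gives a unit vector $\xi$ with $\langle\xi,u_j\rangle=s$ and $\langle\xi,u_i\rangle=-s$ for all $i\in B$. Write $u_j=s\xi+s'\zeta$, where $s'=\sqrt{1-s^2}$ and $\zeta$ is a unit vector orthogonal to $\xi$.

The variables $g_1=\langle g,\xi\rangle$ and $g_2=\langle g,\zeta\rangle$ are independent standard normals. Let $\mathcal E$ be the event

$$
2ts\le g_1\le2ts+\frac1t,\qquad\frac{ts'}2\le g_2\le\frac{ts'}2+\frac1t.
$$

We need three facts.

1. *The event is not too rare.* Bounding the density below by its value at the far corner of the square gives
   $$
   \Pr[\mathcal E]=\Omega(t^{-2})\exp\Big(-\frac{(15s^2+1)t^2}8\Big).
   $$

2. *The head is favored.* The value $q_j$ is determined by $(g_1,g_2)$. On $\mathcal E$ we have $t\langle g,u_j\rangle-t^2/2\ge\frac32s^2t^2$, and so
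   $$
   q_j\ge\frac1k\exp\Big(\frac{(33s^2-1)t^2}8\Big).
   $$
   The truncation at 1 does not affect this bound, because $33s^2-1\le8$ and $e^{t^2}=k$.

3. *The other products are rarely offered.* For $i\in B$, let $\gamma_i=\langle u_i,\zeta\rangle$. Then
   $$
   \begin{aligned}
   \mathbb E\big[e^{t\langle g,u_i\rangle-t^2/2}\mid g_1,g_2\big]&=\exp\Big(-tsg_1-\frac{t^2s^2}2+t\gamma_ig_2-\frac{t^2\gamma_i^2}2\Big)\\
   &\le\exp\Big(-tsg_1-\frac{t^2s^2}2+\frac{g_2^2}2\Big).
   \end{aligned}
   $$
   On $\mathcal E$, the last exponent is at most $1-(21s^2-1)t^2/8$. Hence $\mathbb E[q_i\mid g_1,g_2]\le e/k$. By a union bound, no product of $B$ is offered with conditional probability at least $1-e/6>1/2$.

Given $(g_1,g_2)$, whether $j$ is offered is independent of the decisions on $B$. Multiplying the three bounds, the term is cut with probability at least

$$
\Omega\Big(\frac1{kt^2}\Big)\exp\Big(\frac{(9s^2-1)t^2}4\Big)=\Omega\Big(\frac{(\ln k)^{5/4}}k\Big).
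$$

*Step 5: combining the two roundings.* Run both roundings and keep the better set. If $A$ is its expected value, then $W\le ekA$ by Step 1, and $W^+=O(k/(\ln k)^{5/4})\,A$ by Step 4. Substituting in (4) gives

$$
\mathrm{OPT}\le\Big(\frac e9+e\epsilon+O\big((\ln k)^{-5/4}\big)\Big)kA.\qquad\square
$$

The better of this algorithm and the best revenue-ordered set has factor at most $\min\{ek,D(\mathcal W)\}$. So Theorem 2 is tight up to an absolute constant, for every menu and every $k$.

## 6 Conclusions

For every fixed menu of fares, revenue-ordered offer sets have the best worst-case guarantee of any deterministic polynomial-time method for the column generation subproblem, unless P = NP. With consideration sets of at most $k$ products as well, the threshold has order $\min\{k,D\}$. For unrestricted fares, the threshold for randomized algorithms is $(e/9+o(1))k$, given the Unique Games Conjecture and NP $\not\subset$ BPP. With overlap $\Delta$, it has order $\Delta$.

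Two questions remain open. Our bounds for the overlap differ by a factor of 9, or 18 without the conjecture, so the leading constant is unknown. Also, Theorems 2 and 3 say nothing for very small $k$, and we have not determined the exact thresholds in those cases.
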